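# Clustered Federated Learning Based on Signed Weights and Momentum: No Error Floor at a Near-Optimal Local Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract:** The known guarantee for clustered federated learning with momentum gradient descent (CFL-MGD) is an error of $\tilde O(1/\sqrt{mn}+1/n)$ for $m$ clients with $n$ samples each. It requires a warm start and enough local data for a client to recognize its cluster, and it does not vanish as clients are added. This paper proposes clustered federated learning based on signed weights (CFL-SW), which removes all three limitations for smooth and strongly convex losses with finite gradient variance. Let $s$ be the squared ratio of gradient noise to cluster separation. Recognizing a cluster can take order $s$ samples. We prove that $n=\tilde O(1+\sqrt s)$ samples already give an error of order $m^{-1/2}$, without a warm start and at an accelerated rate. With $n=\tilde O(1+s)$ and polynomially many clients, the error matches the known-cluster rate up to an absolute constant. Lower bounds show that both sample sizes are optimal in the worst case up to logarithmic factors, and that a number of clients exponential in $s/n$ is unavoidable between them.

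**Keywords:** clusters; error floor; federated learning; momentum; polynomial approximation

## 1. Introduction

Federated learning (FL) trains models on data that remain on personal devices. The devices are numerous, each holds few samples, and their distributions differ. Clustered FL assumes that the $m$ clients form $P$ unknown groups and learns one model per group.

Reference [1] proposed CFL-MGD, which adds momentum to the IFCA algorithm of [2]. Its main theorem concerns losses with condition number $\kappa$ and clusters containing at least a fraction $l$ of the clients. From a warm start, it states an error of $\tilde O(1/\sqrt{mn}+1/n)$ after $\tilde O(\kappa/l)$ rounds, the same order as for IFCA. The term $1/n$ is a floor caused by misclustered clients. References [3,4,5] removed the warm start. However, they still assign individual clients to clusters, so local noise must be small compared with the separation. If $v^2$ is the gradient variance, $\mu$ the strong convexity parameter and $\Delta$ the separation, this takes at least order
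$$s=\frac{v^2}{\mu^2\Delta^2}$$
samples per client in the worst case.

Learning the models does not require assigning the clients. It suffices to give each client a weight whose *expectation* is one in the target cluster and zero in the others. If negative weights are allowed, about $\sqrt s$ samples are enough.

The contributions of this paper are the following:

- We prove an $m^{-1/2}$ error bound for fixed $n\ge\tilde O(1+\sqrt s)$, with no warm start and no dependence on the dimension. Each client participates at most once, and the number of rounds is $\tilde O(P\sqrt\kappa)$. For $n\ge\tilde O(1+s)$, the bound is the known-cluster rate (Theorem 1).
- Under the warm start and loss-variance assumptions of [1], we remove the floor for every $m$ and reduce the number of rounds to $\tilde O(\sqrt\kappa)$ (Theorem 2).
- We show that no algorithm avoids a floor when $n+1\le\min\{P,\sqrt s\}$, and we give lower bounds for larger $n$ (Theorem 3).

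**Table 1.** Main notation.

| Symbol | Definition |
|---|---|
| $m,\ n,\ P$ | numbers of clients, samples per client, and clusters |
| $l_p,\ l$ | fraction of clients in cluster $p$, and a lower bound for all $l_p$ |
| $\phi_p,\ \chi_p^*$ | loss of cluster $p$ and its minimizer |
| $\Delta,\ R$ | separation and radius of the minimizers |
| $\kappa,\ s$ | $L/\mu$ and $v^2/(\mu\Delta)^2$ |
| $\lambda$ | failure probability, in $(0,1)$ |
| $Q,\ \Lambda,\ \epsilon$ | $100\kappa R/(\Delta l\lambda)$, $\ \log Q$, and $Q^{-20}$ |
| $\mathbb E_q$ | expectation for a client of cluster $q$ |
| $C,\ c$ | positive absolute constants that may change between occurrences |

Section 2 reviews related work, and Section 3 fixes the setting. Section 4 gives the algorithm, Section 5 its guarantees, and Section 6 the lower bounds. Section 7 concludes.

## 2. Related Work

### 2.1. Clustered FL and Data Heterogeneity

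Reference [6] split the clients recursively by their gradients at a minimizer of the average loss. Our search stage borrows this idea, but never estimates an individual client's gradient. Reference [4] analyzed threshold clustering and proved an error floor when each client is represented by one noisy vector. We avoid that obstruction by using several independent statistics per client. Reference [7] obtained global convergence for mixed linear regression. Reference [8] allowed heterogeneous inputs in regression, but needed some batches whose size is quadratic in the inverse accuracy. Reference [9] showed how greedy assignment can collapse from a poor initialization.

### 2.2. Mixtures from Grouped Samples

Reference [10] proved that $2P-1$ samples per group identify an arbitrary mixture, and that this is sharp. References [11,12,13] used three independent views to obtain $m^{-1/2}$ rates. In particular, [12] estimated component functionals by reweighting, and [13] estimated risks and gradients. Our calibration stage follows these works. However, they assume a full-rank moment matrix. Our main task is to construct such a matrix from convexity and variance assumptions alone.

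The closest precedent for our sample size is the estimation of a population of coin biases. References [14,15] obtained Wasserstein errors $1/n$ and $1/\sqrt{n\log m}$ by polynomial approximation, with lower bounds by moment matching. We use both ideas. Those results concern a bounded scalar parameter and a known likelihood. Here the noise may be heavy-tailed, the dimension is arbitrary, and two losses may differ only near minimizers that must first be found.

### 2.3. Momentum Method

We use Nesterov's momentum [16] in place of the heavy-ball momentum of [1]. Its behavior under random and deterministic gradient errors is well studied [17,18,19]. Lemma 2 is a bound of this known type, proved here in the form we need.

## 3. Preliminaries

The clients are divided into fixed, unknown clusters $C_1^*,\dots,C_P^*$, where $P\ge2$ and $l_p=|C_p^*|/m\ge l$. A client in $C_p^*$ holds $n$ samples from $\mathcal D_p$, and all samples are independent. For $\chi\in\mathbb R^d$, let $\phi_p(\chi)=\mathbb E_p f(\chi;y)$. The minimizers satisfy $\|\chi_p^*-\chi_q^*\|\ge\Delta$ for $p\ne q$ and $\|\chi_p^*\|\le R$, where $R\ge\Delta$. The server knows $P$, the bounds $l,\Delta,R$, and the constants in the assumptions of Section 5.

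In the algorithm and proofs, we divide $\chi$ by $\Delta$ and $f$ by $\mu\Delta^2$. Then
$$\mu=\Delta=1,\qquad L=\kappa,\qquad v^2=s,\qquad P\le 1/l\le \lambda Q/100,\qquad \kappa R\le Q/100 .$$

**Cohorts.** The server permutes the clients at random and cuts them into disjoint *cohorts* of prescribed sizes. Each cohort is used once. Let $l_q^B$ be the fraction of cohort $B$ belonging to cluster $q$. We call $B$ *representative* if $|l_q^B-l_q|\le\epsilon$ for all $q$. Since $\operatorname{Var}(l_q^B)\le l_q/|B|$,
$$\mathbb P(B\text{ is not representative})\le \frac1{|B|\epsilon^2}. \tag{1}$$

**Local data.** Let $K=\lfloor\log_2P\rfloor$. Each client divides its samples into a gradient part of size $\lceil n/2\rceil$, three detector parts of size $\lfloor n/12\rfloor$, and $K$ search parts of size $\lfloor n/(4K)\rfloor$. A *weight* $W$ is a real statistic of the detector and search parts.

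**Weighted momentum.** Let $\alpha=\kappa^{-1/2}$, $\beta=(1-\alpha)/(1+\alpha)$ and $\chi^{(-1)}=\chi^{(0)}$. The update is
$$\tilde\chi^{(t)}=\chi^{(t)}+\beta(\chi^{(t)}-\chi^{(t-1)}),\qquad \chi^{(t+1)}=\tilde\chi^{(t)}-g_t/\kappa . \tag{2}$$
To *run (2) with weight $W$* means to take a new cohort $B_t$ of size $b_t$ in each round and set $g_t=b_t^{-1}\sum_{i\in B_t}W_i\,g_{i,t}$. Here $g_{i,t}$ averages $\nabla f(\tilde\chi^{(t)};y)$ over the gradient part of client $i$.

For $0\le t<T$ and $N\ge8T$, define
$$b_t(N)=\Big\lceil \frac N{8T}+\frac{\alpha N}{16}\Big(1-\frac\alpha4\Big)^{T-1-t}\Big\rceil .$$
Because $1-\alpha/2\le(1-\alpha/4)^2$, geometric summation gives
$$\sum_t b_t(N)\le \frac N2,\qquad \sum_t\frac{(1-\alpha/2)^{T-1-t}}{b_t(N)}\le\frac{64}{\alpha^2N}. \tag{3}$$

## 4. CFL-SW Algorithm

The basic tool is a *soft test* with resolution $r$, constructed in Lemma 1. It takes samples with mean $\theta$ and tests either $x=\theta$ (a scalar test) or $x=\|\theta\|$ (a norm test). Its expectation is nearly one if $x\le r$ and nearly zero if $x\ge3r$. Its realized value may be large or negative.

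A point $z$ is an *anchor* of cluster $p$ if $\|\nabla\phi_p(z)\|<1/4$. Strong convexity then gives
$$\|z-\chi_p^*\|<1/4,\qquad \|\nabla\phi_q(z)\|>3/4\quad(q\ne p). \tag{4}$$
Thus two anchors belong to the same cluster exactly when their distance is below $1/2$. The *detector* $\psi_z$ is the norm test applied to $\nabla f(z;y)$ on a detector part, with $r=1/4$ and variance bound $s$.

Stage I suppresses the clusters already found and isolates another by random cuts. Stage II corrects the remaining bias of the detectors. Stage III trains the models. Put $\vartheta_j=j/(30(K+1))$ and $T_*=\lceil30\sqrt\kappa\Lambda\rceil$.

---

**Algorithm 1.** Clustered federated learning based on signed weights (CFL-SW).

**Stage I (search).** All cohorts have the size $b_*$ given in (10). Start with $\mathcal Z=\emptyset$. While $|\mathcal Z|<P$, perform the following phase, at most $P$ times.

1. Run $\lceil(2P)^5\Lambda\rceil$ trials in parallel on separate cohorts. In each trial, for $j=0,\dots,K$:
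   - Set $W_j=\big(1-\sum_{z\in\mathcal Z}\psi_z\big)\prod_{i<j}h_{ij}$. The factor $h_{ij}$ is the scalar test on search part $i+1$, applied to $\zeta_i(\nabla f(x_i;y))-\vartheta_j+\vartheta_1/2$, with $r=\vartheta_1/2$ and variance bound $4s\log(200P)$.
   - Let $\hat Z$ be the maximum of $l/2$ and the average of $W_j$ over a new cohort.
   - Run (2) from $0$ for $T_*$ rounds with weight $W_j/\hat Z$. Call the result $x_j$.
   - Draw $u_j\sim\mathcal N(0,I_d)$. By a fair coin, set $\zeta_j(g)=\langle u_j,g\rangle$ or $\zeta_j(g)=1/12-\langle u_j,g\rangle$.
2. For each point $x_j$ produced, use a new cohort to average the norm test of $\nabla f(x_j;y)$ on a detector part, with $r=1/12$ and variance bound $s$. Accept the point if the average is at least $l/2$.
3. Add the accepted points to $\mathcal Z$ one at a time, skipping those within distance $1/2$ of $\mathcal Z$.

**Stage II (calibration).** Write $\mathcal Z=\{z_1,\dots,z_P\}$ and $\psi=(\psi_{z_p})_{p\le P}$. Each client in a cohort of size $\lfloor m/4\rfloor$ computes three copies $\psi^{(1)},\psi^{(2)},\psi^{(3)}$ from its detector parts. The server forms the averages
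$$\hat M=\operatorname{avg}\ \psi^{(1)}\psi^{(2)\top},\qquad \hat N_p=\operatorname{avg}\ \psi_p^{(3)}\psi^{(1)}\psi^{(2)\top}.$$
Let $w^{p}$ be the eigenvector of $\hat M^{-1}\hat N_p$ for the eigenvalue of largest modulus, scaled so that its $p$-th coordinate is one.

**Stage III (training).** For all $p$ in parallel, run (2) from $z_p$ for $T$ rounds with weight $\langle w^{p},\psi^{(1)}\rangle/\hat M_{pp}$. The $P$ runs share cohorts of sizes $b_t(m)$. Return the last iterates $\hat\chi_p$. If any step is undefined, return zeros.

---

## 5. Theoretical Guarantees

**Assumption 1** (Smoothness). Every $\nabla\phi_p$ is $L$-Lipschitz.

**Assumption 2** (Strong convexity). Every $\phi_p$ is $\mu$-strongly convex.

**Assumption 3** (Gradient noise). For all $p$ and $\chi$, $\mathbb E_p\nabla f(\chi;y)=\nabla\phi_p(\chi)$ and $\mathbb E_p\|\nabla f(\chi;y)-\nabla\phi_p(\chi)\|^2\le v^2$.

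These are among the assumptions of [1]. The sample losses need not be convex.

**Theorem 1.** *There are absolute constants $c_1,\dots,c_5$ with the following property. Suppose Assumptions 1–3 hold, $T\ge1$, and*
$$n\ge c_1(1+\sqrt s)\,\Lambda\log^{5/2}(2P),\qquad m\ge Q^{c_2}T^2\exp\Big(\frac{c_2\,s\Lambda^2\log^5(2P)}{n}\Big). \tag{5}$$
*Then Algorithm 1 contacts each client at most once and uses $T+O(P\log(2P)\sqrt\kappa\Lambda)$ rounds. There is an event $\mathcal E$ of probability at least $1-\lambda$ such that, after relabeling the outputs, for every $p$,*
$$\mathbb E\big[\|\hat\chi_p-\chi_p^*\|^2\mathbf 1_{\mathcal E}\big]\le\kappa\Delta^2e^{-T/(2\sqrt\kappa)}+c_5\,\Gamma\,\frac{v^2}{\mu^2\,l_pmn}, \tag{6}$$
*where $\Gamma=1$ if $n\ge c_3s\Lambda$, and $\Gamma=\exp(c_4s\Lambda^2/n)$ otherwise.*

We prove Theorem 1 in Appendix B.

**Remark 1.** *Neither $\Gamma$ nor the condition on $n$ depends on $m$ or $T$. For fixed $n$, taking $T=\lceil2\sqrt\kappa\log(\kappa mn/s)\rceil$ gives an error of order $m^{-1/2}$ for all large $m$. The quantity $v^2/(\mu^2l_pmn)$ is the rate with known clusters; for quadratic losses, it is the mean squared error of the cluster's sample mean. By Markov's inequality, with probability at least $1-2\lambda$, every squared error is at most $P/\lambda$ times the right side of (6).*

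For a direct comparison at every $m$, we also consider the further assumptions of [1].

**Assumption 4** (Loss noise and warm start). The variance of $f(\chi;y)$ under each $\mathcal D_p$ is at most $\sigma^2$, and points with $\|\chi_p^{(0)}-\chi_p^*\|\le\Delta/(4\sqrt\kappa)$ are given. Put $s_\sigma=\sigma^2/(\mu^2\Delta^4)$.

**Theorem 2.** *Suppose Assumptions 1–4 hold and $n\ge C(1+s_\sigma)\log(QT)$. Suppose also that either $n\ge8T$ or $m\ge2Q^{42}T^2$. There is an algorithm with $T+1$ rounds and an event $\mathcal E$ of probability at least $1-\lambda$ such that, for every $p$,*
$$\mathbb E\big[\|\hat\chi_p-\chi_p^*\|^2\mathbf 1_{\mathcal E}\big]\le\kappa\Delta^2e^{-T/(2\sqrt\kappa)}+\frac{Cv^2}{\mu^2l_pmn}+\frac{\Delta^2}{m}e^{-cn/(1+s_\sigma)} .$$

This is also proved in Appendix B. We now give the lemmas. In Lemmas 3–5, the assignment of clients to cohorts is fixed and all cohorts are representative.

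**Lemma 1** (Soft tests). *Let $X_1,\dots,X_k$ be i.i.d. with mean $\theta$ and $\mathbb E\|X_1-\theta\|^2\le\varsigma^2$. Let $x=\theta$ in the scalar case, or $x=\|\theta\|$ in the norm case. For $r>0$, put $\rho=\varsigma/r$ and $\ell=\log(1/\epsilon)$. If $k\ge C(1+\rho)\ell$, there is a statistic $h$, constructed from $k,r,\varsigma,\epsilon$ alone, such that:*

*(a) $|\mathbb Eh-\bar h|\le\epsilon$ for a number $\bar h\in[0,1]$ that equals $1$ if $x\le r$ and $0$ if $x\ge3r$;*

*(b) $\mathbb Eh^2\le\exp(C\rho^2\ell^2/k)$;*

*(c) if $k\ge1100\rho^2\ell$ and $x\notin(r,3r)$, then $\mathbb E(h-\bar h)^2\le\epsilon\rho^2/k$.*

**Proof of Lemma 1.** Consider an odd number $J$ of independent block means, each with variance at most $\tau^2$. Let $\hat x$ be their median, or the median of their norms. Chebyshev's inequality and a union bound over subsets of blocks give
$$\mathbb P(|\hat x-x|\ge a)\le(2\tau/a)^J\qquad(a>0). \tag{7}$$

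*Case 1: $k\ge1100\rho^2\ell$.* Let $J\in[15\ell,17\ell]$ be odd, use blocks of size $\lfloor k/J\rfloor$, and set $h=\mathbf 1\{\hat x\le2r\}$. We may take $\tau^2=2J\varsigma^2/k$, and $8J\rho^2/k\le e^{-2}$. If $x\notin(r,3r)$, the error probability is at most
$$(8J\rho^2/k)^{J/2}\le\min\{e^{-J},\,8Je^{2-J}\rho^2/k\}\le\epsilon\min\{1,\rho^2/k\}.$$
All three claims follow.

*Case 2: $k<1100\rho^2\ell$.* Use $N=\lceil C_1\rho^2\ell^2/k\rceil$ blocks of size $\lfloor k/N\rfloor$, where $C_1$ is a large constant. Then $N\le2C_1\rho^2\ell^2/k\le k$ by the hypothesis on $k$. Put $\tau^2=2N\varsigma^2/k$ and $G=200\tau$. We have $\tau/r\ge\sqrt{2C_1}/1100\ge1$.

We use a standard approximation fact [20, Lemma 25]. For $\delta,\epsilon'\in(0,1/2)$, there is a polynomial of degree $O(\delta^{-1}\log(1/\epsilon'))$ that is bounded by one in absolute value on $[-2,2]$ and is within $\epsilon'$ of the sign function on $[-2,2]\setminus(-\delta,\delta)$. Rescaling gives $\Pi:[-2G,2G]\to[0,1]$ within $\epsilon/4$ of $\mathbf 1\{a<0\}$ for $|a|\ge r$.

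Set $F(x)=\Pi(x-2r)$ in the scalar case. In the norm case, use the even polynomial $F(x)=\Pi(x-2r)\Pi(-x-2r)$. For admissible $x$ with $|x|\le G$, we have $F(x)\in[0,1]$, with $F(x)\ge1-\epsilon/2$ if $x\le r$ and $F(x)\le\epsilon/2$ if $x\ge3r$. The degree is at most $D=\lceil C_2\ell\tau/r\rceil\ge\ell$, for an absolute $C_2\ge1$. Since $\ell\tau/r\le N\sqrt{2/C_1}$, a large $C_1$ ensures $3D+1\le N$.

Write $F(x)=\sum_{j\le D}f_j(x/G)^j$. Its Chebyshev coefficients on $[-G,G]$ have modulus at most $2$. The absolute coefficients of the $j$-th Chebyshev polynomial sum to at most $(1+\sqrt2)^j$. Hence $\sum_j|f_j|\le9^D$.

Using the first $D$ block means, replace $x^j$ by $\bar X_1\cdots\bar X_j$ in the scalar case, and by $\prod_{i\le j/2}\langle\bar X_{2i-1},\bar X_{2i}\rangle$ in the norm case. Each replacement is unbiased and has second moment at most $(x^2+\tau^2)^j$. The resulting statistic $U$ satisfies
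$$\mathbb EU=F(x),\qquad (\mathbb EU^2)^{1/2}\le\big(13\max\{1,|x|/G\}\big)^D .$$
Compute $\hat x$ from $J=2D+1$ other blocks and set
$$h=\mathbf 1\{\hat x<-G/2\}+U\,\mathbf 1\{|\hat x|\le G/2\}.$$

Suppose $|x|\le G$. By independence, $\mathbb Eh\in[0,1]$. If $x\le r$, then $1-\mathbb Eh\le\mathbb P(\hat x>G/2)+\epsilon/2$. If $x\ge3r$, then $\mathbb Eh\le\mathbb P(\hat x<-G/2)+\epsilon/2$. By (7) with $a=G/4$, each of these probabilities is at most $25^{-J}\le\epsilon/2$.

Suppose $|x|>G$, so that $\bar h=\mathbf 1\{x<0\}$. Then $h=\bar h$ unless $|\hat x-x|\ge|x|/2$, and always $|h-\bar h|\le1+|U|$. Therefore
$$\mathbb E(h-\bar h)^2\le(4\tau/|x|)^{2D}(14|x|/G)^{2D}=0.28^{2D}\le\epsilon^2 .$$

This proves (a). In both ranges, $\mathbb Eh^2\le14^{2D}$, which proves (b) because $D\le N$. □

**Lemma 2** (Momentum with errors). *Let $\Phi$ be $1$-strongly convex and $\kappa$-smooth, with minimizer $\chi^*$. In (2), let $g_t=\nabla\Phi(\tilde\chi^{(t)})+e_t+\xi_t$, where $e_t$ is determined by the past and $\xi_t$ has conditional mean zero. With $d_t=\|\tilde\chi^{(t)}-\chi^*\|$, suppose*
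$$\|e_t\|\le\bar e+d_t/25,\qquad \mathbb E[\|\xi_t\|^2\mid\text{past}]\le\sigma_t^2+d_t^2/625 .$$
*Then*
$$\mathbb E\|\chi^{(T)}-\chi^*\|^2\le2\kappa e^{-\alpha T/2}\|\chi^{(0)}-\chi^*\|^2+264\bar e^2+2\alpha^2\sum_{t<T}(1-\alpha/2)^{T-1-t}\sigma_t^2 .$$

The proof is in Appendix A.

**Lemma 3** (Weighted gradients). *Let $\Phi=\sum_q\pi_q\phi_q$ for a probability vector $\pi$, with minimizer $\chi^*$. Let $W$ be a weight with $\omega_q=\mathbb E_qW$ and $\gamma_q=\mathbb E_qW^2$. Suppose that every cohort $B=B_t$ satisfies*
$$\sum_q|l_q^B\omega_q-\pi_q|\le\frac1{25\kappa},\qquad \sum_ql_q^B\gamma_q\le\frac{b_t}{1250\kappa^2}, \tag{8}$$
$$\Big\|\sum_ql_q^B\omega_q\nabla\phi_q(\chi^*)\Big\|\le\bar e,\qquad \sum_ql_q^B\gamma_q\Big(\|\nabla\phi_q(\chi^*)\|^2+\frac sn\Big)\le\Sigma . \tag{9}$$
*Then Lemma 2 applies to the run with weight $W$, with $\sigma_t^2=2\Sigma/b_t$.*

**Proof of Lemma 3.** The weight is independent of the gradient part, and $\sum_q\pi_q\nabla\phi_q(\chi^*)=0$. Hence
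$$e_t=\sum_q(l_q^B\omega_q-\pi_q)\big(\nabla\phi_q(\tilde\chi^{(t)})-\nabla\phi_q(\chi^*)\big)+\sum_ql_q^B\omega_q\nabla\phi_q(\chi^*),$$
which has norm at most $d_t/25+\bar e$. The clients are independent, so the conditional variance of $g_t$ is at most
$$b_t^{-1}\sum_ql_q^B\gamma_q\big(2\kappa^2d_t^2+2\|\nabla\phi_q(\chi^*)\|^2+2s/n\big)\le d_t^2/625+2\Sigma/b_t .\qquad\square$$

We next analyze the search. Each cut consumes local samples, so only logarithmically many cuts are affordable. We follow the smaller side of each cut, as in the halving argument for teaching sets [21]. The increasing thresholds $\vartheta_j$ handle clusters that fall in the transition zone of a test.

The scalar tests have $\rho\le C\sqrt s\log^{3/2}(2P)$, the norm tests have $\rho\le12\sqrt s$, and $\ell=20\Lambda$. Thus (5) provides enough samples for every test. Define
$$H=Q^2\exp\big(Cs\Lambda^2\log^5(2P)/n\big),\qquad b_*=\lceil Q^{52}H(1+s/n)\rceil . \tag{10}$$
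By Lemma 1(b), $H$ bounds the second moment of each norm test. It also bounds $\mathbb E_qW_j^2$ whenever the variance bounds of the scalar tests hold, because the factors of $W_j$ use disjoint samples.

**Lemma 4** (Search). *Under (5), Stage I uses at most $Q^{10}$ cohorts. With probability at least $1-\lambda/2$, it returns one anchor of each cluster.*

**Proof of Lemma 4.** There are at most $P$ phases, $Q^6$ trials per phase, and $K+1\le P$ points per trial. This gives at most $Q^8$ points, each requiring $T_*+2\le Q^2$ cohorts.

*Acceptance.* The average in step 2 has expectation within $(P+1)\epsilon$ of $\sum_ql_q\bar h_q$. It deviates from its expectation by $l/4$ with probability at most $16H/(l^2b_*)\le Q^{-50}$. Except with total probability $Q^{-42}$, therefore, every accepted point is an anchor, and every point with $\min_q\|\nabla\phi_q(x_j)\|\le1/12$ is accepted.

Fix a phase in which $\mathcal Z$ consists of one anchor for each cluster in a set $\mathcal F\ne\{1,\dots,P\}$. Call a trial *successful* if $\|\nabla\phi_q(x_j)\|\le1/12$ for some $j$ and some $q\notin\mathcal F$. Define
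$$S_j(a)=\{q\notin\mathcal F:\ \zeta_i(\nabla\phi_q(x_i))\le a\text{ for all }i<j\}.$$
Call step $j$ *good* if the variance bounds for all $i<j$ hold in every cluster, and
$$S_j(\vartheta_j)\ne\emptyset,\qquad |S_j(1/30)|\le P/2^j .$$
Step $0$ is good. Step $K+1$ cannot be good, since $\vartheta_{K+1}=1/30$ and $P<2^{K+1}$. Condition on a history for which step $j\le K$ is good.

*The point $x_j$ nearly minimizes a mixture.* By (4) and Lemma 1(a), there are numbers $\bar\omega_q\in[0,1]$, equal to one on $S_j(\vartheta_j)$ and zero outside $S_j(\vartheta_{j+1})$, such that
$$|\mathbb E_qW_j-\bar\omega_q|\le(1+P\epsilon)(1+\epsilon)^K-1\le3P\epsilon .$$
Put $Z=\sum_ql_q\bar\omega_q\ge l$, $\pi_q=l_q\bar\omega_q/Z$ and $\Phi=\sum_q\pi_q\phi_q$. Every cohort satisfies $\sum_q|l_q^B\mathbb E_qW_j-l_q\bar\omega_q|\le4P\epsilon$. By Chebyshev's inequality, $|\hat Z-Z|\le5P\epsilon$ with probability at least $0.99$.

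On that event, the first sum in (8), for the weight $W_j/\hat Z$, is at most $18P\epsilon/l\le Q^{-18}$. Also $\gamma_q\le Q^2H$. The minimizer of $\Phi$ has $\|\chi^*\|\le\|\nabla\Phi(0)\|\le\kappa R$, so $\|\nabla\phi_q(\chi^*)\|\le Q^2$. Lemma 3 thus applies with $\bar e=Q^{-16}$ and $\Sigma=Q^{-46}b_*$, giving
$$\mathbb E\|x_j-\chi^*\|^2\le2\kappa^3R^2Q^{-15}+264Q^{-32}+8Q^{-46}\le Q^{-12}.$$
By Markov's inequality, with overall probability at least $0.98$,
$$\|\nabla\Phi(x_j)\|\le Q^{-2}\le\vartheta_1/2 . \tag{11}$$

*A random cut makes progress.* Suppose (11) holds and the trial is not yet successful. Fix $q_+\in S_j(\vartheta_j)$, so that $\|\nabla\phi_{q_+}(x_j)\|>1/12$. Consider three events concerning $u_j$.

1. $\langle u_j,\nabla\phi_{q_+}(x_j)\rangle\ge1/12$. This has probability at least $0.158$.
2. $\langle u_j,\nabla\Phi(x_j)\rangle\le\vartheta_1$. This fails with probability at most $0.023$.
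3. $u_j^\top V_qu_j\le4s\log(200P)$ for all $q$, where $V_q$ is the covariance of $\nabla f(x_j;y)$ under $\mathcal D_q$. Since $\operatorname{tr}V_q\le s$, diagonalization and Jensen's inequality give $\mathbb E\exp(u_j^\top V_qu_j/(4s))\le\sqrt2$. Hence this fails with probability at most $0.01$. It holds trivially if $s=0$.

All three hold with probability at least $1/8$. By the second, some $q_-$ in the support of $\pi$, and hence in $S_j(\vartheta_{j+1})$, has $\langle u_j,\nabla\phi_{q_-}(x_j)\rangle\le\vartheta_1$. Thus $S_{j+1}(\vartheta_{j+1})$ contains $q_-$ for one outcome of the coin and $q_+$ for the other.

The two choices of $\zeta_j$ sum to $1/12>2/30$. The corresponding sets $S_{j+1}(1/30)$ are therefore disjoint subsets of $S_j(1/30)$. If the coin selects the smaller one, step $j+1$ is good.

Consequently, a good step leads to success or to another good step with probability at least $0.98/16\ge1/32$. A trial succeeds with probability at least $32^{-(K+1)}\ge(2P)^{-5}$. The trials of a phase are conditionally independent, so all fail with probability at most $e^{-\Lambda}=1/Q$. The total failure probability is at most $P/Q+Q^{-42}\le\lambda/2$. □

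The detectors still have a bias of up to $\epsilon$, which does not decrease with $m$. The last lemma removes it.

**Lemma 5** (Calibration and training). *Let $\psi$ be any $\mathbb R^P$-valued statistic of a detector part, and put $A_{qp}=\mathbb E_q\psi_p$. Suppose that, for all $p,q$,*
$$|A_{qp}-\delta_{qp}|\le\epsilon,\qquad \mathbb E_q(\psi_p-\delta_{qp})^2\le\nu,\qquad \|z_p-\chi_p^*\|\le1/4 .$$
*Let $\bar\nu=\max\{\nu,\nu^3\}$ and $m\ge Q^{42}T^2(1+\bar\nu)$. With probability at least $1-\lambda/4$ over Stage II, the outputs of Stage III satisfy*
$$\mathbb E\|\hat\chi_p-\chi_p^*\|^2\le\kappa e^{-\alpha T/2}+\frac{768\,s}{l_pmn}+\frac{Q^{16}\bar\nu(1+s/n)}{m}\qquad\text{for all }p. \tag{12}$$

**Proof of Lemma 5.** Put $\eta=\sqrt{\bar\nu/m}\le Q^{-21}$. For the calibration cohort $B$, independence of the three parts gives
$$M:=\mathbb E\hat M=A^\top\operatorname{diag}(l^B)A,\qquad N_p:=\mathbb E\hat N_p=A^\top\operatorname{diag}(l^B)\operatorname{diag}(A_{\cdot p})A .$$
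Therefore $M^{-1}N_p=A^{-1}\operatorname{diag}(A_{\cdot p})A$.

Within a cluster, a product of at most three independent detector values has variance at most $((1+\sqrt\nu)^3-1)^2\le49\bar\nu$. There are at most $2P^3$ matrix entries, and $|B|\ge m/5$. Hence all entries of $\hat M$ and the $\hat N_p$ are within $Q^2\eta$ of their means, except with probability $490P^3/Q^4\le\lambda/4$. Assume this event.

For matrices, use the maximum absolute row-sum norm. The norms of $A$, $A^{-1}$ and $(A^\top)^{-1}$ are at most $1+2P\epsilon$. Thus $\|M^{-1}\|\le8/l$ and $\|M^{-1}N_p\|\le5$. The estimation errors have norm at most $Q^3\eta$, so $\|\hat M^{-1}\|\le Q/6$. The identity
$$\hat M^{-1}\hat N_p-M^{-1}N_p=\hat M^{-1}\big[(\hat N_p-N_p)-(\hat M-M)M^{-1}N_p\big]$$
now gives
$$A\hat M^{-1}\hat N_pA^{-1}=\operatorname{diag}(A_{\cdot p})+E,\qquad \|E\|\le4Q^4\eta .$$
By Gershgorin's theorem, exactly one eigenvalue $\theta$ lies within $\epsilon+\|E\|$ of one, and the others lie that close to zero. In particular, $\theta$ is simple and real.

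Let $w$ be a corresponding real eigenvector of $\hat M^{-1}\hat N_p$, and put $a=Aw$. For $q\ne p$, the equation $(\theta-A_{qp})a_q=(Ea)_q$ gives $|a_q|\le2\|E\|\|a\|_\infty$. Hence $\|a\|_\infty=|a_p|$. Moreover, $\|w-a\|_\infty\le\|A^{-1}-I\||a_p|\le2P\epsilon|a_p|$. The normalization $w_p=1$ is therefore possible, and it yields
$$|a_p-1|\le3P\epsilon,\qquad \|w\|_\infty\le2,\qquad |a_q|\le Q^5\eta\quad(q\ne p).$$

We apply Lemma 3 with $\Phi=\phi_p$ and $W=\langle w,\psi\rangle/\hat M_{pp}$, for which $\omega_q=a_q/\hat M_{pp}$. Since $|\hat M_{pp}-l_p|\le4\epsilon+Q^2\eta$, each of $a_p$, $\hat M_{pp}/l_p$ and $l_p^{B_t}/l_p$ is within $Q^{-18}$ of one. Also $\mathbb E_q\langle w,\psi\rangle^2\le a_q^2+4P^2\nu$, and $a_q^2\le\bar\nu$ for $q\ne p$. It follows that
$$|l_p^{B_t}\omega_p-1|\le4Q^{-18},\qquad |\omega_q|\le Q^6\eta\ \ (q\ne p),\qquad \gamma_q\le2\delta_{qp}/l_p^2+Q^4\bar\nu .$$
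Together with $b_t\ge m/(8T)$, these imply (8). Since $\nabla\phi_p(\chi_p^*)=0$ and $\|\nabla\phi_q(\chi_p^*)\|\le2\kappa R\le Q$, condition (9) holds with
$$\bar e=Q^7\eta,\qquad \Sigma=\frac{3s}{l_pn}+Q^6\bar\nu\Big(1+\frac sn\Big).$$
By Lemma 2 and (3), the mean squared error is at most $\kappa e^{-\alpha T/2}+264\bar e^2+256\Sigma/m$. This proves (12). □

## 6. Lower Bounds and Analysis

The following bounds hold even if the server sees all the data and has the warm start of Assumption 4. Let $\mathrm{err}$ denote $\max_p\|\hat\chi_p-\chi_p^*\|$, minimized over relabelings.

**Theorem 3.** *Let $d=2$, $\kappa=1$, $R=P\Delta$, $s>0$ and $lm\ge4\log(8P)$. In each case below, every estimator has an instance satisfying Assumptions 1–3 on which the stated bound holds with probability at least $1/4$.*

*(a) If $l=1/(2P)$ and $n+1\le\min\{P,\sqrt s\}$, then $\mathrm{err}\ge\Delta/8$.*

*(b) If $P=\lfloor s/n\rfloor\ge2$ and $l=1/(2P)$, then $\mathrm{err}^2\ge c\Delta^2\min\{1,\,e^{s/(4n)}/m\}$.*

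*(c) If $P=2$ and $l\le1/4$, then $\mathrm{err}^2\ge c\min\{\Delta^2,\ e^{-7n/s}v^2/(\mu^2l^2mn)\}$.*

We prove Theorem 3 in Appendix C.

**Remark 2.** *In (a) and (b), $\Lambda=O(\log(2P))$ for fixed $\lambda$. Taking $P=\lceil\sqrt s\rceil$ in (a) shows that the condition on $n$ in (5) is optimal up to logarithmic factors. Part (b) shows that the exponents in $\Gamma$ and in the condition on $m$ are optimal up to logarithmic factors. By (c), if $n\le s\log(1/l)/14$ and $m$ is large, the squared error exceeds the known-cluster rate by a factor of at least $c\,l^{-1/2}$. Thus, for two clusters, $s\ge1$ and fixed $\kappa,R/\Delta,\lambda$, the threshold for the known-cluster rate has exact order $s\log(1/l)$ as $l\to0$.*

## 7. Conclusions

We have shown that the error floor of clustered FL can be removed without a warm start and without classifying any client. Up to logarithms, the local sample size needed in the worst case is $v/(\mu\Delta)$, the square root of what classification needs. At the classification scale, the same algorithm attains the known-cluster rate, and momentum makes the number of rounds proportional to $\sqrt\kappa$ up to logarithms.

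The results are theoretical, and the power of $Q$ in the required number of clients is large and unoptimized. The necessity of $\sqrt s$ samples concerns $P\gtrsim\sqrt s$. For fewer clusters, $2P-1$ samples already give identifiability [10], and Theorem 1 does not cover the range $2P-1\le n\ll\sqrt s$. Sharp rates in that range and the exact logarithmic factors are left open here.

## Appendix A. Proof of Lemma 2

In this appendix, write $x=\chi^{(t)}$, $y=\tilde\chi^{(t)}$ and $z=\chi^{(t-1)}+(\chi^{(t)}-\chi^{(t-1)})/\alpha$. A superscript $+$ denotes the next step. Let $\nabla=\nabla\Phi(y)$, $g=g_t$ and $\varepsilon=g-\nabla$. The update (2) gives
$$y-x=\alpha(z-y),\qquad x^+=y-\alpha^2g,\qquad z^+=(1-\alpha)z+\alpha y-\alpha g .$$
Define
$$V=\Phi(x)-\Phi(\chi^*)+\tfrac12\|z-\chi^*\|^2,\qquad w=(1-\alpha)z+\alpha y-\chi^* .$$
Smoothness and expansion of $\|w-\alpha g\|^2$ yield
$$V^+\le\Phi(y)-\Phi(\chi^*)+\tfrac12\|w\|^2-\alpha\langle g,w\rangle+\alpha^2\langle g,\varepsilon\rangle .$$
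We have $\alpha w=(1-\alpha)(y-x)+\alpha(y-\chi^*)$. Convexity and strong convexity therefore give
$$\Phi(y)-\Phi(\chi^*)-\alpha\langle\nabla,w\rangle\le(1-\alpha)\big(\Phi(x)-\Phi(\chi^*)\big)-\tfrac\alpha2\|y-\chi^*\|^2 .$$
Since $\|w\|^2\le(1-\alpha)\|z-\chi^*\|^2+\alpha\|y-\chi^*\|^2$, we obtain
$$V^+\le(1-\alpha)V+\alpha\langle\varepsilon,\alpha\nabla-w\rangle+\alpha^2\|\varepsilon\|^2 .$$

Both $x$ and $z$ lie within $\sqrt{2V}$ of $\chi^*$, and $y$ lies between them. Thus $d_t,\|w\|\le\sqrt{2V}$. Using $\|\nabla\Phi(x)\|^2\le2\kappa V$, we also have
$$\alpha\|\nabla\|\le\alpha\|\nabla\Phi(x)\|+\|z-y\|\le3\sqrt{2V}.$$
Take conditional expectations and use $4\sqrt{2V}\|e_t\|\le V/4+32\|e_t\|^2$. Then
$$\begin{aligned}\mathbb E[V^+\mid\text{past}]&\le(1-3\alpha/4)V+33\alpha\|e_t\|^2+\alpha^2(\sigma_t^2+2V/625)\\&\le(1-\alpha/2)V+66\alpha\bar e^2+\alpha^2\sigma_t^2 ,\end{aligned}$$
because $\|e_t\|^2\le2\bar e^2+4V/625$ and $134/625\le1/4$. Initially, $V\le\kappa\|\chi^{(0)}-\chi^*\|^2$. Iterating and using $\|x-\chi^*\|^2\le2V$ completes the proof. □

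## Appendix B. Proofs of Theorems 1 and 2

**Proof of Theorem 1.** For large $c_2$, condition (5) implies $Q^{10}b_*\le m/4$. Stage II uses at most $m/4$ clients, and Stage III uses at most $m/2$ by (3). Disjoint cohorts therefore exist. By (1), they are all representative except with probability
$$Q^{-2}+(5+8T^2)Q^{40}/m\le\lambda/4 .$$
Condition on such an assignment. Lemma 4 gives anchors of all clusters except with probability $\lambda/2$. Label each anchor by its cluster. The anchors are independent of the data used in Stages II and III.

By (4) and Lemma 1, the detectors satisfy the hypotheses of Lemma 5 with $\nu=4\exp(Cs\Lambda^2/n)$, and (5) gives the required size of $m$. Hence (12) holds conditionally on an event $\mathcal E$ of probability at least $1-\lambda$. It remains to bound its last term.

If $n\ge c_3s\Lambda$ with $c_3$ large, Lemma 1(c) allows $\nu=C\epsilon s/n\le1$. Since $\epsilon=Q^{-20}$ and $s/n\le1$, the last term is at most $Cs/(mn)$.

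If $n<c_3s\Lambda$, then $1+s/n\le(1+c_3\Lambda)s/n$ and $\Lambda\le c_3s\Lambda^2/n$. The last term is then at most $\exp(c_4s\Lambda^2/n)\,s/(mn)$.

Restoring the units gives (6). Each search phase takes $(K+1)(T_*+1)+1$ rounds and calibration takes one, which proves the round bound. □

**Proof of Theorem 2.** Take $z_p=\chi_p^{(0)}$ and omit Stage I. As in [1,2], smoothness and strong convexity give, for $p\ne q$,
$$\phi_q(z_p)-\phi_q(z_q)\ge\tfrac9{32}-\tfrac1{32}=\tfrac14 .$$
Divide a detector part into the largest possible odd number $J$ of blocks of size $\lceil2000(1+s_\sigma)\rceil$. The hypothesis on $n$ ensures $J\ge cn/(1+s_\sigma)\ge100\log(QT)$. Estimate the loss at each $z_p$ by the median of its block means, and let $\psi$ be the indicator vector of the smallest estimate. By (7) with $a=1/8$, the probability of a wrong label is at most
$$\nu:=Pe^{-J}\le(QT)^{-49}e^{-J/2}\le\epsilon .$$

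If $m\ge2Q^{42}T^2$, run Stages II and III. By (1), all cohorts are representative except with probability $\lambda/4$, and Lemma 5 applies. The last term of (12) is at most $e^{-J/2}/m+s/(mn)$, as required.

Otherwise $n\ge8T$, and all $m$ labels are correct except with probability $m\nu\le\lambda$. This event is independent of the gradient parts. Run (2) within each cluster, with every client using $b_t(n)$ unused gradient samples in round $t$; (3) shows that enough are available. Lemma 2 applies with $\bar e=0$ and $\sigma_t^2=s/(l_pm\,b_t(n))$. By (3), its noise term is at most $128s/(l_pmn)$. □

## Appendix C. Proof of Theorem 3

Use $f(\chi;y)=\frac12\|\chi-y\|^2$, so that $\chi_p^*$ is the mean of $\mathcal D_p$. In each part, we construct two $1$-separated configurations. The second moves some means of the first by $\delta\le1/4$ and fixes the rest. Their distance under the best relabeling is then $\delta$, and the first is a valid warm start for both.

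Draw the cluster labels independently, giving each label probability at least $2l$. Let $\mathsf D$ be the chi-square divergence between the two resulting laws of one client's data. If $\mathsf D\le1/(8m)$, the full data laws have Kullback–Leibler divergence at most $1/8$, and hence total variation distance at most $1/4$. Under one configuration, therefore, $\mathbb P(\mathrm{err}\ge\delta/2)\ge3/8$.

By Chernoff's bound, some cluster has fewer than $lm$ clients with probability at most $Pe^{-lm/4}\le1/8$. Thus some fixed admissible partition has $\mathbb P(\mathrm{err}\ge\delta/2)\ge1/4$. It remains to choose $\delta$. Write $u(\varphi)=(\cos\varphi,\sin\varphi)$.

**(a)** Let $N=n+1$. Let $y=(N/2)u(\omega)$, where $\omega$ has density $(1+\cos(\omega-\varphi))/(2\pi)$ on $[0,2\pi)$. Its mean is $(N/4)u(\varphi)$ and its variance is $3N^2/16\le s$. Use these distributions at the angles $\varphi+2\pi j/N$ for $1\le j\le N$. Their means are at least $(N/2)\sin(\pi/N)\ge1$ apart. Let the other $P-N$ distributions be point masses at $(N/4+j,0)$ for $1\le j\le P-N$, and use uniform labels.

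The density of $n$ angles from one component is a trigonometric polynomial in $\varphi$ of degree at most $n<N$. Averaging over the $N$ components removes all its nonconstant terms. Thus $\mathsf D=0$ for every rotation, and we take $\delta=1/4$.

**(b)** Use Gaussian distributions with covariance $(s/2)I_2$, means $(P/4)u(\varphi+2\pi j/P)$, and uniform labels. A client's sample mean is sufficient. After rescaling it to unit covariance, the means have norm $a$, where $a^2=nP^2/(8s)\le P/8$.

Let $h_\varphi$ be the mixture density relative to the standard Gaussian measure $\gamma$. The means sum to zero, so Jensen's inequality gives $h_0\ge e^{-a^2/2}$. Let $X_k$ be a sum of $k$ independent uniform signs, so that $\cos^k t=\mathbb Ee^{\mathrm itX_k}$. Then
$$F(\varphi):=\int h_\varphi h_0\,d\gamma=\frac1P\sum_{j=1}^Pe^{a^2\cos(\varphi+2\pi j/P)}=\sum_{k\ge0}\frac{a^{2k}}{k!}\,\mathbb E\big[\cos(\varphi X_k)\mathbf 1\{P\mid X_k\}\big].$$
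The terms with $k<P$ do not depend on $\varphi$. For $k\ge P$, we have $a^{2k}/k!\le(e/8)^k\le e^{-k}$. Since $\mathbb EX_k^2=k$,
$$\mathsf D\le2e^{a^2/2}\big(F(0)-F(\varphi)\big)\le e^{P/16}\varphi^2\sum_{k\ge P}ke^{-k}\le C\varphi^2e^{-P/2}.$$
A rotation by $\varphi\in[0,\pi]$ moves each mean by $\delta=(P/2)\sin(\varphi/2)\ge\varphi/\pi$. Also $P\ge s/(2n)$. We may therefore take $\delta^2=c\min\{1,e^{s/(4n)}/m\}$.

**(c)** Use Gaussian distributions with covariance $(s/2)I_2$. One cluster has mean zero and label probability $1-2l$. The other has probability $2l$ and mean $(1,0)$ or $(1+\delta,0)$. Put $a=\sqrt{2n/s}$ and $a'=(1+\delta)a$. Bounding the mixture density below by its zero-mean component gives
$$\mathsf D\le8l^2\big(e^{a^2}+e^{a'^2}-2e^{aa'}\big)=8l^2\int_a^{a'}\!\!\int_a^{a'}(1+xx')e^{xx'}\,dx\,dx'\le16l^2\delta^2\,\frac ns\,e^{7n/s}.$$
Taking $\delta^2=c\min\{1,\ se^{-7n/s}/(l^2mn)\}$ and restoring the units completes the proof. □
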